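# A Short Proof of the Indistinguishability Bounds for One-Time Random Projections

Claude

*Autonomous unpublished manuscript*

***Abstract*—Bianchi, Bioglio, and Magli showed that one-time Gaussian measurements disclose only the energy of a signal, and they bounded the distinguishability of equal-energy signals for non-Gaussian sensing matrices. The latter bound, which requires i.i.d. entries with zero mean, unit variance, and a Poincaré inequality, rests on the entropic central limit theorem of Artstein, Ball, Barthe, and Naor. This paper proves the bound under the same assumptions without quoting that theorem. After Gaussian smoothing, the relative score of a measurement is the conditional expectation of one explicit random variable, whose second moment gives the required constant. The argument treats all signals at once and needs neither a variational formula nor a sequence of projections. The bound for signals uniformly distributed on the sphere then follows from one conditioning, which also removes a parameter and an error term from the original statement.**

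***Index Terms*—Compressed sensing, confidentiality, entropic central limit theorem, Fisher information, Poincaré inequality, Stein kernel.**

## I. Introduction

In compressed sensing, a signal $x$ is acquired through measurements $y=Ax$. If the random matrix $A$ is secret and is used only once, the measurements can be regarded as a ciphertext, and one may ask how much they disclose.

Bianchi, Bioglio, and Magli [1] gave an answer in two parts. For Gaussian matrices, only the energy of $x$ is disclosed [1, Props. 1 and 2]. For matrices with standardized i.i.d. entries satisfying a Poincaré inequality, the advantage of any detector in telling two unit-energy signals apart is bounded in terms of their 4-norms [1, Prop. 4]. For a fixed entry distribution of finite entropy, this advantage is $O(\sqrt{m/n})$ for most pairs of signals, where $A$ has size $m\times n$. The precise statement is [1, Prop. 5], which is presented there as the main result.

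The Gaussian part is elementary. The difficulty lies in the second part, and in [1] it is contained in a citation of the entropy inequality for weighted sums in [2]. A simpler proof therefore has to establish that inequality, constants included.

In this paper, we do so with two short lemmas. The first uses the Cauchy–Schwarz inequality to construct a Stein kernel of small norm. The second multiplies the kernel of each summand by the scores of the other summands and computes a second moment. Together they give an entropy bound at least as strong as that of [2], from which we recover [1, Props. 4 and 5] at full strength. For completeness we also derive the secrecy results of [1, Sec. III], without claiming novelty for that derivation. The separate bounds of [1] on energy estimation are not considered.

Section II fixes the notation and reviews earlier proofs. Section III covers the exact secrecy results, and Section IV the distinguishability bounds. Section V compares the proofs and explains the normalization, and Section VI concludes. The Appendix contains the deferred proofs.

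## II. Background

### A. Notations

A vector $x\in\mathbb R^n$ has coordinates $x_i$, energy $\mathcal E_x=\|x\|_2^2$, and spherical angle $u_x=x/\|x\|_2$, with $u_0=0$. A random variable is *standardized* if it has zero mean and unit variance, and $G$ denotes a standard Gaussian variable. We write $I(\cdot\,;\cdot)$ for mutual information and $D(\cdot\|\cdot)$ for Kullback–Leibler divergence, both in nats. A *test function* is a smooth function $\varphi:\mathbb R\to\mathbb R$ with bounded derivative.

A variable $a$ satisfies the *Poincaré inequality with constant* $c>0$ if
$$\mathrm{Var}[\varphi(a)]\le c^{-1}E[\varphi'(a)^2] \tag{1}$$
for all test functions. If $a$ is standardized, the choice $\varphi(v)=v$ shows that $c\le1$.

### B. Security Definitions

The $m\times n$ matrix $A$ is independent of the signal, and the adversary sees only $y=Ax$. An observation is *perfectly secure* if its law does not depend on the signal.

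For fixed signals $x,\tilde x$, the total variation distance between the measurements is
$$\delta(Ax,A\tilde x)=\sup_B\big|\Pr\{Ax\in B\}-\Pr\{A\tilde x\in B\}\big|.$$
Taking $B$ to be the acceptance region of a detector shows that its detection probability exceeds its false alarm probability by at most $\delta(Ax,A\tilde x)$.

### C. Scores and Classical Tools

For a standardized $Y$ independent of $G$, and $0<t<1$, we call
$$Y^{(t)}=\sqrt t\,Y+\sqrt{1-t}\,G$$
a *smoothed variable*. Such a variable $X=Y^{(t)}$ is standardized and has a smooth positive density $f$. Its *score* $\rho=-f'(X)/f(X)$ equals $E[G|X]/\sqrt{1-t}$, so it is square integrable. For every test function, $f\varphi$ and $(f\varphi)'$ are integrable, and therefore
$$E[\rho\,\varphi(X)]=E[\varphi'(X)]. \tag{2}$$
The *relative score* is $r=\rho-X$, and the *relative Fisher information* is $J=J(X)=E[r^2]$. Applying (2) to $1$ and to $v$ gives
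$$E[\rho]=E[r]=E[rX]=0,\qquad E[\rho X]=1,\qquad E[\rho^2]=1+J. \tag{3}$$

Besides elementary probability, data processing, and the Riesz representation theorem, we use three classical facts.

1. *De Bruijn's identity* [3, Lemma 1]: for every standardized $Y$,
$$D(Y\|G)=\int_0^1 J(Y^{(t)})\,\frac{dt}{2t}. \tag{4}$$
2. *The Gaussian Poincaré inequality* [4]: $\mathrm{Var}[\varphi(G)]\le E[\varphi'(G)^2]$ for every $C^1$ function with bounded derivative.
3. *Pinsker's inequality* [5]: $\delta(U,V)\le\sqrt{D(U\|V)/2}$.

### D. Related Works

The secrecy of compressed measurements was studied by Rachlin and Baron [6], and asymptotic secrecy for non-Gaussian matrices by Cambareri *et al.* [7]. The explicit bounds of [1] come from Artstein, Ball, Barthe, and Naor [2], whose proof develops the variational formula for the Fisher information of a marginal introduced in [8].

For equal weights, Johnson and Barron [9] obtained the same constant by successive projections of the score. Johnson [10] later gave a spectral treatment of equal weights. The projection method has recently been extended to random vectors by Deng, Wang, and Xu [11] and by Maitre [12], again for equal weights.

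Stein kernels give another route. Nourdin, Peccati, and Swan [13] pair the kernels of the summands with added Gaussian noise. Courtade, Fathi, and Pananjady [14] construct kernels from a Poincaré inequality by a Hilbert space argument. The resulting Fisher information bound has a factor $1/(1-t)$, which is not integrable in (4), and the entropy bound in [14] has an extra logarithm.

Our proof borrows from each approach. The construction in Lemma 1 follows [14]. The use of the other summands' scores, and the cancellation of the factor $1+J$, have counterparts in [9]. Bounding Fisher information through a conditional expectation goes back to Stam and Blachman [15], [16], and improving on their choice of variable is the principle behind [2], [8]. The passage to entropy is the standard one used in [2], [9], and the passage to total variation is that of [1]. Our contribution is the combination of Lemma 1 with the explicit identity (10), which makes the central estimate a direct computation.

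## III. Confidentiality of the Measurements

The following statement collects Propositions 1–3 and Lemma 1 of [1].

**Proposition 1.** *Let $x$ be any random vector independent of $A$, and let $y=Ax$. Then $I(x;u_y)=I(u_x;u_y)$. If the entries of $A$ are i.i.d. zero-mean Gaussian with variance $\sigma_A^2>0$, then also*
$$I(x;y)=I(\mathcal E_x;y)=I(\mathcal E_x;\mathcal E_y). \tag{5}$$
*In the Gaussian case $u_y$ is perfectly secure, provided that it is replaced by an independent uniform unit vector when $y=0$.*

*Proof.* The proof is in part 1 of the Appendix. □

## IV. Signal Distinguishability

Throughout this section $0<c\le1$. For $p\ge0$ and a unit vector $x$, define
$$\omega(p)=\frac{2p}{c+(2-c)p},\qquad \Theta(x)=\sum_{i=1}^n x_i^2\,\omega(x_i^2).$$
The function $\omega$ is increasing and strictly concave, and the $x_i^2$ sum to one. Jensen's inequality gives
$$\Theta(x)\le\omega(\|x\|_4^4), \tag{6}$$
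with equality only if all nonzero coordinates of $x$ have the same magnitude.

### A. Fisher Information of a Measurement

We start with a single summand.

**Lemma 1.** *Let $X$ be a smoothed variable satisfying (1). There is a square integrable function $h$ of $X$ such that*
$$E[r\,\varphi(X)]=E[h\,\varphi'(X)] \tag{7}$$
*for every test function, and*
$$E[h]=0,\qquad E[h^2]\,E[\rho^2]\le J/c. \tag{8}$$

*Proof.* The proof is in part 2 of the Appendix. □

By (2) and (7), $1-h$ is a Stein kernel of $X$. The point of (8) is that it bounds the second moment of the product of $h$ with an independent score.

**Lemma 2.** *Let $X_1,\dots,X_n$ be independent copies of a smoothed variable $X$ satisfying (1), and let $\rho_i,r_i,h_i$ be the corresponding functions of $X_i$. For a unit vector $x$, put $S=\sum_i x_iX_i$, $w_i=\omega(x_i^2)/2$, and*
$$W=2\sum_i w_ix_i\,r_i+c\sum_{i\ne j}w_ix_j\,h_i\rho_j, \tag{9}$$
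*where the second sum is over ordered pairs. Then the relative score $r_S$ of $S$ satisfies*
$$r_S=E[W|S], \tag{10}$$
*and*
$$J(S)\le E[W^2]\le\Theta(x)\,J(X). \tag{11}$$

*Proof.* The proof is in part 3 of the Appendix. □

The weights have a simple origin. When $x_i^2<1$, the two variables
$$x_ir_i\qquad\text{and}\qquad\frac{x_i^2}{1-x_i^2}\,h_i\sum_{j\ne i}x_j\rho_j$$
have the same conditional expectation given $S$. For small $x_i$, the first has size of order $|x_i|$ and the second of order $x_i^2$. Formula (9) averages them with weights $\omega(x_i^2)$ and $1-\omega(x_i^2)$, and sums over $i$.

### B. Confidentiality for a Fixed Pair of Signals

Integrating (11) gives the bound of [1, Prop. 4].

**Proposition 2.** *Let the entries of $A$ be independent copies of a standardized variable $a$ satisfying (1). For all unit vectors $x,\tilde x$,*
$$\begin{aligned}
\delta(Ax,A\tilde x)&\le\sqrt{\tfrac m2D(a\|G)}\,\Big(\sqrt{\Theta(x)}+\sqrt{\Theta(\tilde x)}\Big)\\
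&\le\sqrt{\frac{mD(a\|G)\|x\|_4^4}{c+(2-c)\|x\|_4^4}}+\sqrt{\frac{mD(a\|G)\|\tilde x\|_4^4}{c+(2-c)\|\tilde x\|_4^4}}.
\end{aligned} \tag{12}$$

*Proof.* The proof is in part 4 of the Appendix. □

The variable $a$ need not have a smooth density or finite Fisher information, so uniform entries are covered. The extension to normalized measurements [1, Cor. 3] is immediate.

**Corollary 1.** *For $A$ as in Proposition 2 and any nonzero $x,\tilde x$, the distance $\delta(u_{Ax},u_{A\tilde x})$ obeys the bounds (12) evaluated at $u_x,u_{\tilde x}$.*

*Proof.* The two vectors are obtained by normalizing $Au_x$ and $Au_{\tilde x}$. Applying the same map to two random vectors cannot increase their total variation distance. □

### C. Confidentiality for Signals on the Sphere

It remains to control the 4-norm of a typical signal.

**Lemma 3.** *Let $x$ be uniform on the unit sphere of $\mathbb R^n$, and put $T=(n+2)\|x\|_4^4$. Then*
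$$\Pr\{T\ge\lambda\}\le\frac{96}{n(\lambda-3)^2}\quad(\lambda>3),\qquad
\Pr\{T\ge\lambda\}\le\frac52e^{-\sqrt\lambda/4}\quad(\lambda>0).$$

*Proof.* The proof is in part 5 of the Appendix. □

This leads to the main result. In it, $\delta$ is computed over $A$ with the signals fixed, and the outer probability refers to the choice of signals.

**Proposition 3.** *Let $A$ be as in Proposition 2, and let $x,\tilde x$ each be uniform on the unit sphere of $\mathbb R^n$. For every $\lambda>0$, the inequality*
$$\delta(Ax,A\tilde x)\le\sqrt{\frac{4m\lambda\,D(a\|G)}{c(n+2)+(2-c)\lambda}} \tag{13}$$
*fails with probability at most $5e^{-\sqrt\lambda/4}$. If $\lambda>3$, the failure probability is also at most $192/(n(\lambda-3)^2)$.*

*Proof.* By Lemma 3 and a union bound, both $\|x\|_4^4$ and $\|\tilde x\|_4^4$ are at most $\lambda/(n+2)$ outside an event of the stated probability. Since $\omega$ is increasing, (12) then gives (13). □

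Let $\epsilon_1>0$ and $0<\epsilon_2<1$. Take $\lambda=3+\epsilon_1$ or $\lambda=\sqrt n$, and weaken (13) by replacing $n+2$ with $(1-\epsilon_2)n$. The right-hand side becomes, respectively,
$$\sqrt{\frac{4m(3+\epsilon_1)D(a\|G)}{c(1-\epsilon_2)n+(2-c)(3+\epsilon_1)}}
\qquad\text{or}\qquad
\sqrt{\frac{4mD(a\|G)}{c(1-\epsilon_2)\sqrt n+2-c}},$$
with failure probability at most $192/(n\epsilon_1^2)$ or $5e^{-n^{1/4}/4}$. These are the two bounds of [1, Prop. 5], without the additional failure probability $2e^{-n\epsilon_2^2/16}$ that appears there.

## V. Discussion

### A. Comparison with Earlier Proofs

The proof in [1], once its citation is unfolded, requires the variational formula of [2], [8], a trial vector field, and an optimization of the resulting estimate. Formally, $W+S$ is also a weighted divergence of a vector field, so the two arguments are related. Here, however, (10) is checked directly from (2) and (7). Neither the score nor the kernel is ever differentiated, and only their square integrability is needed. The refinement from $\omega(\|x\|_4^4)$ to $\Theta(x)$ is a by-product, and we do not claim that it is beyond the reach of the variational method.

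The shortest earlier argument known to us with the same constant is the projection proof for equal weights [9], [12]. It projects the score of the sum onto additive functions and splits the remainder into martingale increments. It then bounds each increment from below, applies the Poincaré inequality to the additive part, and compares the result with a Pythagorean upper bound. Lemmas 1 and 2 need neither the additive projection nor the martingale, and they require no estimate on the unknown score of the sum beyond (10). They also cover unequal weights, which are essential here because the weights are the coordinates of the signal.

On the sphere, [1] estimates the numerator and the denominator of a Gaussian ratio separately. Lemma 3 keeps the estimates of [1] for the numerator, including its use of the hyperbolic cosine. The denominator is eliminated by the standard independence of Gaussian length and direction.

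### B. Variance of the Entries

If $a$ has variance $\sigma_A^2$ and satisfies (1), then $a/\sigma_A$ satisfies (1) with constant $c\sigma_A^2$. Our bounds therefore hold at every variance, with $c\sigma_A^2$ in place of $c$ and with divergence measured from the Gaussian of the same variance. If $\sigma_A\ge1$, they also hold with $c$ unchanged.

The statement of [1, Prop. 4] leaves this normalization implicit, but it cannot be dropped. Multiplying $a$ by $s>0$ preserves the total variation distance and the divergence, while replacing $c$ by $c/s^2$. The unnormalized bound would then tend to zero with $s$ for $x=(1,1,0)/\sqrt2$ and $\tilde x=(1,1,1)/\sqrt3$. For uniform entries, the measurements of these signals have different supports, so their distance is positive.

## VI. Conclusions and Future Work

For standardized i.i.d. entries satisfying a Poincaré inequality, the distinguishability bounds of [1] follow from one identity for the score and one second moment computation, with no loss in the constants. As in [1, Prop. 4], the hypothesis excludes discrete entries such as Bernoulli variables. It would be useful to find a similarly short argument for those matrices, and for structured matrices with dependent rows.

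## Appendix

*1) Proof of Proposition 1:* The vector $u_y$ is the normalization of $Au_x$, and $A$ is independent of $x$. Hence $x\to u_x\to u_y$ is a Markov chain. Since $u_x$ is a function of $x$, data processing in both directions gives the first claim.

In the Gaussian case put $g=Au_x/\sigma_A$, using a fixed unit vector in place of $u_x$ when $x=0$. Given any value of $x$, the vector $g$ is standard Gaussian. Thus $x$, $\|g\|_2$, and $u_g$ are independent, $u_g$ is uniform, and
$$y=\sigma_A\sqrt{\mathcal E_x}\;g=\sqrt{\mathcal E_y}\;u_g,\qquad \mathcal E_y=\sigma_A^2\mathcal E_x\|g\|_2^2.$$
The two expressions for $y$ give the Markov chains $x\to\mathcal E_x\to y$ and $\mathcal E_x\to\mathcal E_y\to y$, and (5) follows in the same way. Finally, the transmitted unit vector is almost surely $u_g$ when $x\neq0$, and it is uniform by construction when $x=0$. Its law is therefore the same for every $x$. □

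*2) Proof of Lemma 1:* Put $q=\rho/(1+J)-X$. By (3), $E[q]=0$ and $E[q^2]=J/(1+J)$.

Given a test function $\varphi$, let $\varphi_0(v)=\varphi(v)-vE[\varphi'(X)]$. Then $E[\rho\,\varphi_0(X)]=0$ by (2). Since $E[rX]=0$ and $r-q$ is a multiple of $\rho$,
$$E[r\,\varphi(X)]=E[r\,\varphi_0(X)]=E[q\,\varphi_0(X)].$$
The Cauchy–Schwarz inequality, (1), and $E[\varphi_0'(X)^2]\le E[\varphi'(X)^2]$ give
$$\big(E[r\,\varphi(X)]\big)^2\le\frac{J}{1+J}\mathrm{Var}[\varphi_0(X)]\le\frac{J}{c(1+J)}E[\varphi'(X)^2].$$
So $\varphi'\mapsto E[r\,\varphi(X)]$ is a well-defined bounded linear functional on a subspace of $L^2(f)$. The Riesz theorem, applied on the closure of that subspace, provides $h$ satisfying (7) and $E[h^2]\le J/(c(1+J))$. This is the inequality in (8). Taking $\varphi(v)=v$ in (7) gives $E[h]=0$. □

*3) Proof of Lemma 2:* The weights satisfy
$$w_i\big(2x_i^2+c(1-x_i^2)\big)=x_i^2. \tag{14}$$
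Fix a test function $\varphi$ and put $b_i=E[h_i\varphi'(S)]$. Apply (7) in the variable $X_i$, and (2) in the variable $X_j$, each time with the other variables fixed. This gives
$$E[r_i\varphi(S)]=x_ib_i,\qquad E[h_i\rho_j\varphi(S)]=x_jb_i\quad(j\ne i).$$
Fubini's theorem applies because $r_i$, $h_i\rho_j$, and $\varphi(S)$ are square integrable. Using $\sum_{j\ne i}x_j^2=1-x_i^2$, then (14), and then (2) in each variable, we obtain
$$\begin{aligned}
E[W\varphi(S)]&=\sum_iw_i\big(2x_i^2+c(1-x_i^2)\big)b_i=\sum_ix_i^2b_i\\
&=\sum_ix_iE[(\rho_i-X_i)\varphi(S)]=E[\varphi'(S)-S\varphi(S)].
\end{aligned}$$
If $X=Y^{(t)}$, then $S$ has the law of the smoothed variable $(\sum_ix_iY_i)^{(t)}$, where the $Y_i$ are independent copies of $Y$. By (2) for $S$, the last expression equals $E[r_S\varphi(S)]$. Test functions are dense in $L^2$ of the law of $S$, so (10) holds, and consequently $J(S)\le E[W^2]$.

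Now write $W=L+Q_<+Q_>$, where $L$ is the first term of (9), and $Q_<$ and $Q_>$ are the parts of the second term with $i<j$ and $i>j$. All the variables $r_i,h_i,\rho_i$ are centered, so a product of two summands has mean zero whenever some index occurs in it only once. Thus each of $L,Q_<,Q_>$ is a sum of orthogonal terms, and $L$ is orthogonal to $Q_<$ and $Q_>$. By (8) and (14),
$$\begin{aligned}
E[W^2]&\le E[L^2]+2E[Q_<^2]+2E[Q_>^2]\\
&=4J\sum_iw_i^2x_i^2+2c^2E[h^2]E[\rho^2]\sum_iw_i^2(1-x_i^2)\\
&\le2J\sum_iw_i^2\big(2x_i^2+c(1-x_i^2)\big)=2J\sum_iw_ix_i^2=\Theta(x)J.\qquad\square
\end{aligned}$$

*4) Proof of Proposition 2:* First, $X=a^{(t)}$ satisfies (1) with the same $c$. Indeed, by the Poincaré inequalities for $a$ and $G$, and since $c\le1$,
$$\begin{aligned}
\mathrm{Var}[\varphi(X)]&=E\big[\mathrm{Var}[\varphi(X)|G]\big]+\mathrm{Var}\big[E[\varphi(X)|G]\big]\\
&\le\frac tcE[\varphi'(X)^2]+(1-t)E\big[(E[\varphi'(X)|G])^2\big]\le\frac1cE[\varphi'(X)^2].
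\end{aligned}$$
Let $V=\sum_ix_ia_i$ be one entry of $Ax$. The variable $V^{(t)}$ has the law of $\sum_ix_iX_i$, where the $X_i$ are independent copies of $a^{(t)}$. Lemma 2 gives $J(V^{(t)})\le\Theta(x)J(a^{(t)})$ for $0<t<1$, and (4) yields
$$D(V\|G)\le\Theta(x)\,D(a\|G). \tag{15}$$
Let $g$ be a standard Gaussian vector in $\mathbb R^m$. The entries of $Ax$ are i.i.d., so $D(Ax\|g)=mD(V\|G)$. Pinsker's inequality gives
$$\delta(Ax,g)\le\sqrt{\tfrac m2\,\Theta(x)D(a\|G)}.$$
The same holds for $\tilde x$. The triangle inequality proves the first line of (12), and (6) proves the second. □

*5) Proof of Lemma 3:* Realize $x$ as $u_g$, with $g$ a standard Gaussian vector in $\mathbb R^n$. The length $\|g\|_2$ is independent of $x$, and $E[\|g\|_2^4]=n(n+2)$. Therefore
$$T=E\Big[\frac1n\sum_ig_i^4\,\Big|\,x\Big]. \tag{16}$$
It follows that $E[T]=3$ and $\mathrm{Var}[T]\le\mathrm{Var}[G^4]/n=96/n$. Chebyshev's inequality gives the first bound.

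The function $F(v)=\cosh(\sqrt v/4)$ is a power series with positive coefficients, so it is increasing and convex for $v\ge0$. By (16) and Jensen's inequality,
$$E[F(T)]\le E[\cosh(G^2/4)]=\tfrac12\big(\sqrt2+\sqrt{2/3}\big)<\tfrac54.$$
Since $F(\lambda)\ge\frac12e^{\sqrt\lambda/4}$, Markov's inequality gives the second bound. □
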